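# Matroid Semi-Bandits at the Speed of Unconstrained Inner-Product Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic algorithms for matroid semi-bandits repeatedly compute a maximum-weight base, where each of $K$ arms is weighted by the inner product of its feature with a query. Tzeng, Ohsaka and Ariu (2024) maintain an approximate base for two-dimensional features. We solve the problem exactly, for every matroid given by a membership oracle and in every fixed dimension $d$. Up to a factor $K^{\epsilon}\,\mathrm{poly}(D)$, where $D$ is the rank, our update and query times match the whole best known trade-off for finding a single best arm with no constraint. The main tool is an upper bound theorem for polytopes indexed by flats. It also shows that at most $K^{d-1}\,\mathrm{poly}(D)$ bases are uniquely optimal for some query. The previous bound was $O(K^{2d-2})$, and the exponent $d-1$ is tight. As an application, we obtain sublinear time per round and near-minimax regret for matroid semi-bandits with adversarial contexts.

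## 1 Introduction

In a matroid semi-bandit, a learner repeatedly plays a base of a rank-$D$ matroid on $K$ arms and observes the reward of each played arm. Optimistic algorithms give every arm an index and then run the greedy algorithm, which costs $\Omega(K)$ per round.

Tzeng, Ohsaka and Ariu (2024) observed that the index of `CUCB` is an inner product $\langle f_k,q\rangle$ in the plane. The *feature* $f_k$ changes only when arm $k$ is played, and the *query* $q$ is common to all arms. They round the features and maintain an approximate base for each of a few representative queries.

The same form arises whenever the best action depends on a context, such as the current user. In that case the query is arbitrary and has more than two coordinates. The required accuracy also grows polynomially with the horizon, which makes rounding expensive.

When $D=1$, this task is maximum inner-product search, for which fast exact algorithms have been known since the 1990s. Those algorithms use the fact that the answer lies on the convex hull of the features. A maximum-weight base, however, can contain arms deep inside the hull, because arbitrarily many heavier arms may be dependent. We show that **a matroid constraint nevertheless leaves the exponent of $K$ unchanged** (Table 1).

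| | Generic range searching | **Any matroid (this paper)** | No constraint (best known) |
|---|---|---|---|
| $d=2$ | $K^{1/2}$ | $\log K$ | $\log K$ |
| $d=3$ | $K^{2/3}$ | $K^{\epsilon}$ | $\mathrm{polylog}\,K$ |
| $d\ge4$ | $K^{1-1/d}$ | $K^{1-1/\lfloor d/2\rfloor}$ | $K^{1-1/\lfloor d/2\rfloor}$ |

*Table 1: Exact query time when updates take $K^\epsilon\,\mathrm{poly}(D)$ time. Factors $\mathrm{poly}(D)$ are omitted, as are factors $K^\epsilon$ in the polynomial entries.*

The proof starts from a fact about linear programs. Suppose the constraints of a $d$-dimensional program are the elements of a matroid, and we may discard any flat. There can be $K^{\Omega(D)}$ flats, but they produce only $\mathrm{poly}(D)$ distinct optima. It follows that all the feasible regions together have hardly more vertices than one polytope can have. This bound is what the partitioning methods of halfspace range searching need.

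Our exponents in $D$ are not optimized. The results are of interest when $D$ is at most a small power of $K$.

Section 2 fixes notation and Section 3 discusses earlier work. Section 4 develops the data structure, and Section 5 applies it to bandits. Statements marked $(*)$ are proved in the appendices.

## 2 Preliminaries

The dimension $d\ge2$ is fixed, and hidden constants depend only on $d$. We assume $K\ge3$ and $D\ge1$, and put $\kappa=\lfloor d/2\rfloor$. The symbol $\Gamma$ stands for any factor of the form
$$\Gamma=\exp\Big(O\big(\sqrt{\log K\cdot\log(2D\log K)}\big)\Big).$$
For every fixed $\epsilon>0$ we have $\Gamma=O_\epsilon(K^\epsilon D^{O(1/\epsilon)})$. In particular, $\Gamma=K^{o(1)}$ whenever $D=K^{o(1)}$.

We work on a real RAM with uniform random reals. A membership test counts as one step.

**Matroid.** Let $\mathcal M$ be a matroid of rank $D$ on $[K]$. The closure $\mathrm{cl}(S)$ consists of the arms whose addition does not increase the rank of $S$. A *flat* is a set equal to its closure. We store a flat through one of its bases, so one membership test decides whether it contains a given arm.

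Given a query $q$, write $w_k=\langle f_k,q\rangle$. A subset $C\subseteq S$ *dominates* $S$ if
$$\{k\in S:w_k>\tau\}\subseteq\mathrm{cl}\{k\in C:w_k>\tau\}\qquad\text{for all }\tau\in\mathbb R .$$
Domination is transitive and is preserved by unions. By the correctness of the greedy algorithm, an independent subset of $S$ is a maximum-weight base of $S$ exactly when it dominates $S$.

**Contextual matroid semi-bandits.** Arm $k$ has an unknown parameter $\theta_k\in\mathbb R^d$ with $\|\theta_k\|\le1$. In round $t$, an adaptive adversary reveals a context $q_t$ with $\|q_t\|\le1$. The learner plays a base $B_t$. For each $k\in B_t$ it observes a reward $\xi_k(t)\in[-1,1]$ with conditional mean $\langle\theta_k,q_t\rangle$. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_B\sum_{k\in B}\langle\theta_k,q_t\rangle-\sum_{k\in B_t}\langle\theta_k,q_t\rangle\Big).$$

**Geometric tools.** We use two known results.

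**Fact 2.1** (Alon et al., 2005). *Finite multisets $A,B\subset\mathbb R^n$ have submultisets $A',B'$, each of relative size at least $2^{-(n+1)}$, such that the products $\langle a,b\rangle$ with $a\in A'$ and $b\in B'$ are all positive or all nonpositive.*

**Fact 2.2** (Cuttings; Chazelle, 1993). *Given $n$ hyperplanes in $\mathbb R^d$ and $2\le s\le n$, a $d$-simplex can be covered, in time $O(ns^{d-1})$, by $O(s^d)$ subsimplices whose interiors each meet at most $n/s$ of the hyperplanes.*

## 3 Related Works

**Semi-bandits and sublinear-time bandits.** Kveton et al. (2014) analyzed `CUCB` on matroids. Tzeng et al. (2024) posed the maintenance problem studied here and solved its approximate version for nonnegative planar features. Delage and Gaudel (2025) reduce the number of membership tests, and Kim et al. (2025) reduce the number of optimization calls. Both rely on the best action being fixed. Jun et al. (2017) and Yang et al. (2022) accelerate linear bandits by approximate inner-product search, without a matroid constraint.

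**Range searching.** The unconstrained bounds in Table 1 are due to Overmars and van Leeuwen (1981), Chan (2010), and Agarwal and Matoušek (1995). Colored range reporting treats the case of parallel classes (Chan et al., 2020).

For a general matroid, one can store a base at each node of a partition tree (Matoušek, 1992a), which gives the exponent $1-1/d$. Methods that treat bases as elements of an arbitrary semigroup cannot match our bounds. With linear space, they need query time about $K^{1/3}$ already in the plane (Brönnimann et al., 1993).

**Counting optimal bases.** For $d=2$, the number of optimal bases is $\Theta(KD^{1/3})$ in the worst case (Dey, 1998; Eppstein, 1998). In general dimension, Onn (2003) proved the bound $O(K^{2d-2})$ by counting orderings of the arms; see also Hausbrandt and Ruzika (2025).

For uniform matroids, Lemma 4.5 and Theorem 4.6 below correspond to bounds of Clarkson (1993) and of Clarkson and Shor (1989). For linear matroids, counts like that of Lemma 4.5 are usually obtained by exterior algebra (Lovász, 1977). Our argument needs no representation.

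**Borrowed techniques.** We adapt the following known ideas:

- Seidel's (1995) proof of the upper bound theorem;
- the reweighting proof of the shallow partition theorem (Matoušek, 1992b);
- the separate treatment of heavily shared elements by Agarwal and Matoušek (1995);
- the successive-forest certificates of Nagamochi and Ibaraki (1992).

## 4 Exact Maintenance of a Maximum-weight Base over Inner Product Weights

### 4.1 Problem Setting and Technical Result

Each arm has a feature $f_k\in\mathbb R^d$, with no restriction on sign or magnitude. We use the interface of Tzeng et al.:

- **Initialize** receives the features and a membership oracle.
- **Find-Base** receives $q\in\mathbb R^d$ and returns an exact maximum-weight base.
- **Update-Feature** replaces the feature of one arm.

**Theorem 4.1.** *For every $U\in[1,K^{\kappa-1}]$, the three procedures can be implemented with the following running times:*

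- *Initialize takes expected time $\Gamma KU$;*
- *Update-Feature takes amortized expected time $\Gamma U$;*
- *Find-Base takes worst-case time $\Gamma K/(KU)^{1/\kappa}$.*

*Every answer is correct, and the bounds hold for adaptively chosen operations.*

This is the trade-off that Agarwal and Matoušek obtained without a constraint. For $d\le3$, updates and queries both take time $\Gamma$. In the plane there is a stronger result.

**Theorem 4.2 $(*)$.** *For $d=2$, there is a deterministic implementation in which Find-Base takes $O(D^3\log K)$ time and Update-Feature takes $O(D^5\log^3K)$ time, both in the worst case.*

Our tools also determine how the number of optimal bases grows with $K$.

**Theorem 4.3 $(*)$.** *The polytope $\mathrm{conv}\{\sum_{k\in B}f_k: B\text{ a base}\}$ has at most $K^{d-1}(2D)^{O(1)}$ vertices. Whenever $d-1\le D\le K/2$, there is an instance with $\Omega(K^{d-1})$ vertices.*

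Section 4.2 states the underlying combinatorial bound. Section 4.3 uses it to split the arms into small subproblems, and Section 4.4 assembles these into a tree.

### 4.2 An Upper Bound Theorem for Flats

Let $\mathcal F$ be a family of subsets of a finite set $Y$. A *ladder* of length $m$ is a sequence $(F_1,y_1),\dots,(F_m,y_m)$ in $\mathcal F\times Y$ such that
$$y_i\notin F_i\ \text{ for all } i,\qquad y_i\in F_j\ \text{ for all } i<j .$$
The *height* of $\mathcal F$ is the largest length of a ladder. The height of a relation $\Phi\subseteq X\times Y$ is the height of its family of rows $\Phi_x=\{y:(x,y)\in\Phi\}$.

**Lemma 4.4 $(*)$.**

1. *The flats of a rank-$D$ matroid have height at most $D$.*
2. *Restricting or transposing a relation does not increase its height.*
3. *In a family of height at most $D$, the intersection of any subfamily equals the intersection of at most $D$ members of that subfamily.*

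We work with height, and not directly with matroids, because we will need to exchange the roles of arms and queries.

Let $\Sigma\subset\mathbb R^d$ be a polytope, and let $(g_y)_{y\in Y}$ be affine functions. Let $\mathcal F$ have height at most $D$. For $F\in\mathcal F$, define
$$P_F=\{z\in\Sigma: g_y(z)\le0\text{ for all }y\notin F\}.$$
Put $c=d(d+1)^2$.

**Lemma 4.5 $(*)$.** *The nonempty polytopes $P_F$ have at most $(2D)^c$ distinct lexicographic minima.*

**Theorem 4.6 $(*)$.** *If $\Sigma$ is a simple $d$-polytope with $O(1)$ facets and $Y\ne\emptyset$, then the polytopes $P_F$ have $O(|Y|^{\lfloor d/2\rfloor}(2D)^c)$ distinct vertices in total.*

For $\mathcal F=\{\emptyset\}$, this is the asymptotic upper bound theorem for polytopes. Without a bound on the height, the number of vertices can be of order $|Y|^d$.

### 4.3 Handling Multiple Queries

Call $L\subseteq X\times Y$ a *masked relation* if
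$$L=\{(x,y):\langle a_x,b_y\rangle>0\}\setminus\Phi,$$
where the vectors $a_x,b_y\in\mathbb R^{d+1}$ are nonzero and $\Phi$ has height at most $D$. Restrictions and transposes of masked relations are masked.

We first replace the infinitely many queries by a few short lists of arms.

**Lemma 4.7 $(*)$.** *Let $S$ be a set of $n$ arms, and let $2D\log K\le s\le n$. In time $ns^{O(1)}$, one can compute $O(s^d)$ subsets of $S$, called lists, with the following properties.*

1. *Each list has at most $(D+1)n/s$ arms.*
2. *The incidence relation between lists and arms is masked.*
3. *Up to $n/s$ arms can then be deleted, in time $s^{O(1)}$ each.*
4. *Let $S'$ be the set of surviving arms. Given a query, one can find in time $s^{O(1)}$ a set $C\subseteq S'$ and $O(D)$ lists such that $C$, together with the surviving arms of those lists, dominates $S'$.*

The lists overlap too much for us to recurse on each of them. Theorem 4.6 lets us organize the overlap: in a sparse masked relation, many rows are confined to a common small set of columns.

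**Lemma 4.8 $(*)$.** *Let $L\subseteq X\times Y$ be masked, and let $\nu$ be a probability distribution on $Y$. Let $t\ge1$ be an integer with $|X|^{-1}\sum_x\nu(L_x)\le1/(4t)$. In expected time $|X||Y|(2t)^{O(1)}$, one can find $X'\subseteq X$ with*
$$|X'|\ge\frac{|X|}{\Lambda t^\kappa},\qquad \nu\Big(\bigcup_{x\in X'}L_x\Big)\le\frac{\Lambda}{t},$$
*where $\Lambda=(2D)^{O(1)}\log(2|X||Y|)$.*

In all our applications $|X||Y|=K^{O(1)}$. From now on we fix one value $\Lambda=(2D)^{O(1)}\log K$ that is valid for all of them and is at least $2D\log K$.

**Lemma 4.9 $(*)$.** *Let $r\ge2$ and $s=8(D+1)\Lambda r<n$, and take the lists of Lemma 4.7. In expected time $ns^{O(1)}$, one can compute subsets of $S$, called children, each of size at most $n/r$. Each list is covered by at most $\alpha$ specified children, and each arm lies in at most $\beta$ children. Either of the following can be achieved:*

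- **(P)** $\alpha=\Lambda^{O(1)}r^{1-1/\kappa}$ *and* $\beta=1$;
- **(C)** $\alpha=\Lambda^{O(1)}$ *and* $\beta=\Lambda^{O(1)}r^{\kappa-1}$.

Type (P) comes from applying Lemma 4.8 with arms as rows, and type (C) from applying it with lists as rows.

### 4.4 Putting It All Together: Algorithm Description and Complexity

Write $U=K^{\gamma(\kappa-1)}$ with $\gamma\in[0,1]$. Set
$$r=\exp\sqrt{\log K\log\Lambda},\qquad s=8(D+1)\Lambda r,\qquad h=\lceil\log_rK\rceil .$$

**Initialize.** Build a tree whose root holds all arms. A node with at most $s$ arms is a leaf. Every other node computes its lists and children by Lemmas 4.7 and 4.9. The top $\lfloor\gamma\log_rK\rfloor$ levels use type (C), and the remaining levels use type (P).

**Find-Base.** At a leaf, run the greedy algorithm. At any other node, obtain $C$ and $O(D)$ lists from Lemma 4.7, and recurse into the children that cover these lists. Then run the greedy algorithm on the union of $C$ and the returned bases.

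**Deletion.** Remove the arm from every node that contains it. If a node built with $n$ arms has now lost more than $n/s$ of them, rebuild its subtree from the survivors.

**Update-Feature.** Delete the arm and insert it with its new feature. Insertions use the logarithmic method of Bentley and Saxe (1980), with a complete rebuild after every $K$ updates. There are then $O(\log K)$ trees. A query runs the greedy algorithm on the union of their answers.

**Proof of Theorem 4.1.** By induction, the base returned by a child dominates the surviving arms of that child. Lemma 4.7 and transitivity then show that each node returns an independent set dominating its own surviving arms. This proves correctness.

A node at depth $i$ has at most $K/r^i$ arms, so the depth is at most $h$. Since $\log\Lambda=O(\log K)$, both $s^{O(1)}$ and $\Lambda^{O(h)}$ are of the form $\Gamma$. Let $\alpha_i$ and $\beta_i$ be the parameters of Lemma 4.9 at depth $i$.

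A query takes time at most
$$hs^{O(1)}\prod_{i<h}O(D\alpha_i)\le\Gamma K^{(1-\gamma)(1-1/\kappa)}=\Gamma K/(KU)^{1/\kappa}.$$

We also have $\prod_{i<h}\beta_i\le\Gamma U$. Building a subtree with $n$ arms at depth $i$ takes expected time $nhs^{O(1)}\prod_{j\ge i}\beta_j$. At the root, this gives the bound for Initialize.

Charge each rebuild to the deletions that caused it, of which there are more than $n/s$. One deletion reaches at most $\prod_{j<i}\beta_j$ nodes at depth $i$. Its amortized expected cost is therefore at most $h^2s^{O(1)}\prod_j\beta_j\le\Gamma U$. The logarithmic method adds a factor $O(\log K)$.

Finally, every construction uses fresh randomness, and its output always has the stated properties. Adaptivity therefore does not affect the bounds. ∎

## 5 The Proposed Algorithm: `MatroidLinUCB`

The statistical ingredients are standard. We use one linear model per arm (Li et al., 2010), polyhedral confidence sets (Dani et al., 2008), and infrequent updates (Abbasi-Yadkori et al., 2011). Together they turn the choice of an action into a Find-Base query.

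Let $\rho=1+\sqrt{d\log(KT(T+1))}$. For each arm, maintain
$$V_k=I+\sum q_tq_t^\top,\qquad\hat\theta_k=V_k^{-1}\sum\xi_k(t)q_t,$$
where the sums run over the past pulls of $k$. Also keep a snapshot $(\bar V_k,\bar\theta_k)$, initially $(I,0)$. Let $m_{k,1},\dots,m_{k,d}$ be the columns of a Cholesky factor of $\bar V_k^{-1}$.

> **Algorithm 1: `MatroidLinUCB`**
>
> 1. Replace each arm $k$ by $2d$ parallel copies with features $\bar\theta_k\pm\rho\sqrt d\,m_{k,i}$, and call Initialize.
> 2. In round $t$, call Find-Base$(q_t)$ and play the arms whose copies are returned.
> 3. Update $V_k$ and $\hat\theta_k$ for each played arm. If $\det V_k>2\det\bar V_k$, refresh the snapshot and call Update-Feature on the $2d$ copies.

**Theorem 5.1.** *For every matroid, `MatroidLinUCB` has regret $R(T)=O(\sqrt{KDT}\log(KT))$. With a suitable $U$, its expected total running time is*
$$\Gamma\big(K+T+(KT)^{\kappa/(\kappa+1)}\big).$$

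The regret is optimal up to the logarithm when $K\ge2D$ and $T\ge K/D$. Indeed, $D$ independent copies of the lower-bound instance of Auer et al. (2002) form a partition matroid instance with regret $\Omega(\sqrt{KDT})$.

### 5.1 Per-round Time Complexity

Since $\det V_k\le(1+T)^d$, there are $O(K\log(1+T))$ feature updates in total. By Theorem 4.1, the expected running time is
$$\Gamma\big(KU\log(1+T)+TK/(KU)^{1/\kappa}\big).$$
Choose $KU$ to be the point of $[K,K^\kappa]$ closest to $(KT)^{\kappa/(\kappa+1)}$. If $T\le K^{2\kappa}$, the logarithm is absorbed by $\Gamma$. Otherwise $K^\kappa\log(1+T)=O(T)$. This proves the time bound of Theorem 5.1.

For $T\ge K$, the amortized time per round is thus $\Gamma\big(1+(K^\kappa/T)^{1/(\kappa+1)}\big)$. This is $\Gamma$ when $d\le3$, and it is $\Gamma$ in every dimension once $T\ge K^\kappa$.

Without contexts, Theorem 4.2 implements `CUCB` itself on any matroid. After initialization, each round takes $O(D^6\log^3K)$ time in the worst case, independently of the horizon. Since the base is exact, the finite-time guarantees of `CUCB` hold unchanged.

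### 5.2 Regret Upper Bound

Apply Theorem 2 of Abbasi-Yadkori et al. (2011) to each arm, with failure probability $1/(KT)$. It states that, with probability at least $1-1/T$, we have $\|\hat\theta_k-\theta_k\|_{V_k}\le\rho$ for all arms and rounds. Assume this event. Its complement contributes at most $2D$ to the regret.

The played base maximizes the sum of the indices
$$u_k(q)=\langle\bar\theta_k,q\rangle+\rho\sqrt d\,\max_i|\langle m_{k,i},q\rangle| .$$
We have $\sum_i\langle m_{k,i},q\rangle^2=\|q\|^2_{\bar V_k^{-1}}$. Moreover, $V_k\succeq\bar V_k$ and $\det V_k\le2\det\bar V_k$ imply $V_k\preceq2\bar V_k$. Hence
$$0\le u_k(q)-\langle\theta_k,q\rangle\le\sqrt2\,(1+\sqrt d)\,\rho\,\|q\|_{V_k^{-1}} .$$
The regret in round $t$ is therefore at most the sum of the right-hand side over $k\in B_t$, with $q=q_t$.

Each pull of $k$ multiplies $\det V_k$ by $1+\|q_t\|^2_{V_k^{-1}}$, and $x\le2\log(1+x)$ on $[0,1]$. So the squared norms sum to at most $2d\log(1+T)$ for each arm. The Cauchy–Schwarz inequality over all $DT$ pulls gives
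$$R(T)\le2(1+\sqrt d)\,\rho\sqrt{dKDT\log(1+T)}+2D .$$
This completes the proof of Theorem 5.1. ∎

## 6 Conclusion

In fixed dimension, exact inner-product search under any matroid constraint attains the best known exponents of unconstrained search. The number of optimal bases has exponent exactly $d-1$ in $K$.

We do not prove a lower bound for the data structure, although any better exponent of $K$ would also improve unconstrained search. The correct dependence on $D$ remains open, both for the running times and for the number of bases. It is also open whether $\mathrm{poly}(D,\log K)$ time is possible for $d=3$.

## A Omitted Proofs in Section 4.2

**Proof of Lemma 4.4.**

(1) In a ladder of flats, $F_j$ contains $\mathrm{cl}\{y_1,\dots,y_{j-1}\}$ but not $y_j$. So the elements $y_j$ are independent.

(2) The claim about restriction is immediate. A ladder of the transpose, read backwards, is a ladder of the original relation.

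(3) Take a minimal subfamily $F_1,\dots,F_m$ with the same intersection, where the empty intersection is $Y$. For each $i$, some $y_i$ lies in every member except $F_i$. These pairs form a ladder, so $m\le D$. ∎

**Proof of Lemma 4.5.** Let $z_1\succ\dots\succ z_{N+1}$ be the distinct minima, where $z_i$ is the minimum of $P_{F_i}$.

Fix $i\le N$. The set $\{z\in\Sigma:z\prec z_i\}$ is nonempty and convex. It has no point in common with the intersection of the halfspaces $\{g_y\le0\}$, $y\notin F_i$, while these halfspaces all contain $z_i$. By Helly's theorem, there are $y_i^1,\dots,y_i^d\notin F_i$, possibly with repetitions, such that
$$\text{for every }j>i\text{ there is }a\in[d]\text{ with }g_{y_i^a}(z_j)>0.\tag{1}$$

For nonempty $I\subseteq[N]$, let $m_a(I)$ be the largest size of a set $J\subseteq I$ such that $g_{y_i^a}(z_j)>0$ for all $i<j$ in $J$. Since $z_j\in P_{F_j}$, this inequality forces $y_i^a\in F_j$. Thus $(F_i,y_i^a)_{i\in J}$ is a ladder. Consequently
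$$1\le\pi(I):=\prod_{a=1}^dm_a(I)\le D^d .$$

Let $M=2^{(d+1)^2}$. We claim that $|I|\ge M^\ell$ implies $\pi(I)\ge2^\ell$. The case $\ell=0$ is clear.

For $\ell\ge1$, start with the first $M^\ell/2$ and the last $M^\ell/2$ indices of $I$. Apply Fact 2.1 in $\mathbb R^{d+1}$ once for each $a\in[d]$. This leaves an earlier set $I_1$ and a later set $I_2$, each of size at least $2^{-d(d+2)}M^\ell/2=M^{\ell-1}$. For each $a$, the inequality $g_{y_i^a}(z_j)>0$ holds on all of $I_1\times I_2$ or on none of it.

By (1), it holds on all of $I_1\times I_2$ for some $a$. For this $a$ we have $m_a(I)\ge m_a(I_1)+m_a(I_2)$. The other factors are monotone in $I$, so $\pi(I)\ge\pi(I_1)+\pi(I_2)\ge2^\ell$ by induction.

Taking $\ell=\lfloor d\log_2D\rfloor+1$ gives $N<M^\ell$. Hence $N+1\le MD^{d(d+1)^2}\le(2D)^c$. ∎

**Proof of Theorem 4.6.** Replace each $g_y$ by $g_y-\eta_y$, for small generic $\eta_y>0$. Every vertex $v$ of $P_F$ is the unique minimizer of some linear function. As the perturbation tends to zero, the minimizing vertices of the perturbed polytope tend to $v$. So a small enough perturbation does not decrease the number of distinct vertices.

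We may therefore assume that the arrangement is *simple*: the constraints tight at any point of $\Sigma$, including the facets of $\Sigma$, have independent normals. Every nonempty $P_F$ is then a simple $d$-polytope.

At a vertex $v$ of $P_F$, some $\lceil d/2\rceil$ of the $d$ edges all increase lexicographically, or all decrease. Then $v$ is the minimum or the maximum of the face that they span. This face is $P_F\cap A$, where $A$ is the intersection of $\lfloor d/2\rfloor$ hyperplanes of the arrangement.

There are $O(|Y|^{\lfloor d/2\rfloor})$ choices of $A$. For each, apply Lemma 4.5 to $\Sigma\cap A$, once as stated and once with all coordinates negated. This leaves at most $2(2D)^c$ possibilities for $v$. ∎

## B Omitted Proofs in Section 4.3

**Proof of Lemma 4.7.** Let $b_k=(f_k,-1)$ and $H(z)=\{k\in S:\langle z,b_k\rangle>0\}$. Then $H(q,\tau)$ is the set of arms of weight greater than $\tau$.

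*Cells.* The unit $\ell_1$-sphere of $\mathbb R^{d+1}$ consists of $2^{d+1}$ simplices. Apply Fact 2.2 to each of them, with the hyperplanes $\langle z,b_k\rangle=0$. Call the relatively open faces of the resulting subsimplices *cells*. There are $O(s^d)$ cells, and they cover the sphere.

For a cell $\sigma$, let $H_\sigma=\bigcap_{z\in\sigma}H(z)$. For $z\in\sigma$, convexity gives
$$H_\sigma\subseteq H(z)\subseteq\bigcup_{v\text{ vertex of }\sigma}H(v).\tag{2}$$
If $k\in H(v)\setminus H_\sigma$, then $\langle\cdot,b_k\rangle$ takes both signs on $\sigma$. Hence $|H(v)\setminus H_\sigma|\le n/s$.

*Lists.* Let $p=\lfloor n/s\rfloor$. For each cell, start with empty sets $B_0,\dots,B_p$. Scan $H_\sigma$, and add each arm to the first $B_i$ that does not span it, if there is one. The closures remain nested,
$$\mathrm{cl}(B_0)\supseteq\dots\supseteq\mathrm{cl}(B_p),$$
so each arm can be placed by binary search.

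Put $F_\sigma=\mathrm{cl}(B_p)$. Every arm of $H_\sigma\setminus F_\sigma$ lies in $B_0\cup\dots\cup B_{p-1}$, so there are at most $Dp$ such arms. The lists are the sets $H(v)\setminus F_\sigma$, for all cells $\sigma$ and all vertices $v$ of $\sigma$. Properties 1 and 2 follow.

*Deletions.* The sets $B_i$ are disjoint, and each spans $F_\sigma$. After at most $p$ deletions, at least one is intact. For each cell we keep a linked list of the intact sets, which gives property 3.

*Queries.* We may assume $q\ne0$. The cone over each cell meets the line $\{(q,\tau):\tau\in\mathbb R\}$ in an interval. So we can partition $\mathbb R$ into $O(s^d)$ intervals and points $J_1,\dots,J_m$, in decreasing order, such that $\{q\}\times J_i$ lies in the cone over a cell $\sigma_i$.

Let $I_i$ be an intact set of $\sigma_i$, and let $G_i=\mathrm{cl}(I_1\cup\dots\cup I_i)$. Select the indices $i$ with $i=m$ or $G_{i+1}\ne G_i$. There are at most $D+1$ of them. Return $C=\bigcup_iI_i$ and the lists of the selected cells.

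To check domination, let $\tau\in J_i$, and let $k\in S'$ have $w_k>\tau$. Let $j\ge i$ be the first selected index, so that $G_j=G_i$. Choose $\tau'\in J_j$ with $\tau'\le\tau$. Then $k\in H(q,\tau')$.

By (2), either $k$ lies in a list of $\sigma_j$, or $k\in F_{\sigma_j}\subseteq G_j=G_i$. In the second case, $k$ is spanned by $I_1\cup\dots\cup I_i$. By (2) again, all arms of this set have weight greater than $\tau$. This proves property 4. ∎

**Proof of Lemma 4.8.** Scale each $a_x$ to unit $\ell_1$-norm, and choose a facet $\Sigma_x$ of the unit $\ell_1$-ball that contains it. Let $g_y(z)=\langle z,b_y\rangle-\eta_y$. Here the $\eta_y$ are independent and uniform in $(0,\eta)$, and $\eta$ is smaller than every positive product $\langle a_x,b_y\rangle$. Then
$$L_x=\{y\notin\Phi_x:g_y(a_x)>0\},$$
and almost surely the arrangement on each facet is simple.

*Sampling.* Let $R$ be the set of outcomes of $t$ independent draws from $\nu$. Call a row $x$ *clear* if $L_x\cap R=\emptyset$. The expected number of rows that are not clear is at most $|X|/4$. So with probability at least $1/2$, at least half of the rows are clear.

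For $x\in X$ and $z\in\mathbb R^{d+1}$, define $N(x,z)=\{y\notin\Phi_x:g_y(z)>0\}$. There are $O(|X||Y|^{d+1})$ distinct sets of this form. By a union bound, with probability at least $3/4$, each of them that misses $R$ has measure at most $\delta=O(\log(2|X||Y|)/t)$.

Both events occur with probability at least $1/4$. Assume that they do.

*Signatures.* For a clear row $x$, the point $a_x$ lies in the simple polytope
$$P_x=\{z\in\Sigma_x:g_y(z)\le0\text{ for all }y\in R\setminus\Phi_x\}.$$
Start with $Q_0=P_x$ and $z_0=a_x$. Let $u_i$ be the lexicographic minimum of $Q_i$. For $i<d$, let $z_{i+1}$ be the last point of $Q_i$ on the ray from $u_i$ through $z_i$; if $z_i=u_i$, take $z_{i+1}=z_i$. Let $Q_{i+1}$ be a facet of $Q_i$ that contains $z_{i+1}$.

Then $Q_d=\{u_d\}$ is a vertex of $P_x$, and $a_x\in\mathrm{conv}\{u_0,\dots,u_d\}$. Call $(\Sigma_x,u_0,\dots,u_d)$ the *signature* of $x$.

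We count the signatures. There are $O(1)$ choices of $\Sigma_x$. By Theorem 4.6, there are $O(t^\kappa(2D)^c)$ choices of $u_d$. Exactly $d$ hyperplanes pass through $u_d$, and the affine hull of each $Q_i$ is an intersection of some of them. By Lemma 4.5, each remaining $u_i$ therefore has $O((2D)^c)$ choices.

In total there are $t^\kappa(2D)^{O(1)}$ signatures. Let $X'$ be the set of clear rows with the most frequent signature. It has the required size.

*The union is small.* By Lemma 4.4(3), there are $x_1,\dots,x_m\in X'$ with $m\le D$ and $\bigcap_j\Phi_{x_j}=\bigcap_{x\in X'}\Phi_x$.

Let $y\in L_x$ for some $x\in X'$. Then $y\notin\Phi_{x_j}$ for some $j$. By convexity, $g_y(u_i)>0$ for some $i$. Hence $y\in N(x_j,u_i)$. This set misses $R$, because $u_i\in P_{x_j}$. So the union of the rows of $X'$ has measure at most $(d+1)D\delta$.

Each signature can be computed by brute force in time $(2t)^{O(1)}$. Both conclusions of the lemma can be checked directly, so we repeat the experiment until they hold. ∎

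**Proof of Lemma 4.9.** Every list has at most $\ell=n/(8\Lambda r)$ arms.

*Type (P).* Let $n_0=\lfloor n/r\rfloor\ge n/(2r)$, and give every list weight one. We repeatedly remove a group of $n_0$ arms and double the weight of every list that meets it. The last group may be smaller. The groups are the children.

Suppose $n'>n_0$ arms remain. Let $\nu$ be the normalized weight on the lists, and put $t=\lfloor(n'/(\Lambda n_0))^{1/\kappa}\rfloor$. If $t=0$, remove any $n_0$ arms.

If $t\ge1$, apply Lemma 4.8 with the remaining arms as rows. Its hypothesis holds because the average row has measure at most $\ell/n'\le1/(4t)$. It returns at least $n_0$ arms, and we remove $n_0$ of them.

In both cases, the lists that meet the group have measure at most $2\Lambda^2j^{-1/\kappa}$, where $j=\lfloor n'/n_0\rfloor$. These values of $j$ are distinct and at most $2r$. The final total weight is therefore at most
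$$O(s^d)\prod_{j\le2r}\big(1+2\Lambda^2j^{-1/\kappa}\big).$$
A list that meets $\alpha$ groups has weight $2^\alpha$. Hence
$$\alpha=O\big(\log s+\Lambda^2r^{1-1/\kappa}\log r\big)=\Lambda^{O(1)}r^{1-1/\kappa}.$$

*Type (C).* We proceed in phases, starting with $S_0=S$. Let $n'=|S_j|$. If $n'\le n/r$, make $S_j$ a child and stop.

Otherwise let $\nu$ be uniform on $S_j$, and put $t=\lceil\Lambda rn'/n\rceil\le2\Lambda rn'/n$. Use the lists, restricted to $S_j$, as rows. Every row has measure at most $\ell/n'\le1/(4t)$.

Apply Lemma 4.8 repeatedly to the rows not yet chosen. Each application removes at least a $1/(\Lambda t^\kappa)$ fraction of them. So the rows are partitioned into $N=O(\Lambda^2t^\kappa)$ clusters. The union of each cluster has at most $\Lambda n'/t\le n/r$ arms.

An average arm of $S_j$ lies in at most $\mu=N\Lambda/t=\Lambda^{O(1)}r^{\kappa-1}$ of these unions. Let $S_{j+1}$ be the set of arms lying in more than $2\mu$ of them, so that $|S_{j+1}|\le n'/2$. The children of this phase are the unions with $S_{j+1}$ removed.

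There are $O(\log r)$ phases, and each list is covered by one child from each phase. Each arm lies only in children of a single phase, and in at most $\Lambda^{O(1)}r^{\kappa-1}$ of them.

Both constructions apply Lemma 4.8 at most $s^{O(1)}$ times, with $t\le s$ and $|X||Y|\le ns^{O(1)}$. This gives the running time. ∎

## C Proof of Theorem 4.2

We adapt the bridge tree of Overmars and van Leeuwen (1981). We enumerate bridges as Matoušek (1995) enumerates optima with few violated constraints.

By keeping four copies of the structure, with coordinates exchanged or negated, we may assume $q=(1,\lambda)$. Each arm is then a line in the $(\lambda,\tau)$-plane. By standard symbolic perturbation, the slopes are distinct and no three lines are concurrent. Store the lines at the leaves of a balanced search tree, ordered by slope.

**Bridges.** Consider a node with left set $A$ and right set $B$. Let $F$ be a flat that contains neither $A$ nor $B$. The upper envelopes of $A\setminus F$ and $B\setminus F$ cross exactly once, at the *bridge* $z(F)$.

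Fix a slope $\sigma$ that separates the slopes of $A$ from those of $B$. Then $z(F)$ is the unique minimizer of $\phi(\lambda,\tau)=\tau-\sigma\lambda$ among the points on or above all lines of $(A\cup B)\setminus F$.

*A node has at most $D^2$ distinct bridges.* To see this, define for $i\le\mathrm{rank}(A)$ the curve
$$\ell_i^A(\lambda)=\max_{\substack{I\subseteq A\text{ independent}\\|I|=i}}\ \min_{k\in I}w_k(\lambda),$$
and define $\ell_j^B$ in the same way.

All lines of $A$ strictly above $z(F)$ belong to $F$, while the line of $A$ through $z(F)$ does not. So the rank increases at this height, and $z(F)$ lies on some $\ell_i^A$. Likewise it lies on some $\ell_j^B$. Each difference $\ell_j^B-\ell_i^A$ is strictly increasing and so has at most one zero. This proves the claim.

The node stores the at most $2D^2$ lines through its bridges, a base of $A$, and a base of $B$.

**Queries.** Given $F$ and $\lambda$, we find the heaviest line outside $F$ by descending the tree. The stored bases tell us whether $A\subseteq F$ or $B\subseteq F$. In either case the next step is forced.

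Otherwise, we find $z(F)$ by solving the planar linear program on the stored lines outside $F$, in time $O(D^2)$ (Megiddo, 1983). We go left if $\lambda$ is smaller than the abscissa of $z(F)$, and right otherwise.

One descent takes $O(D^2\log K)$ time. The greedy algorithm uses $D$ descents.

**Updates.** An update changes the sets of $O(\log K)$ nodes. We recompute these nodes from the bottom up, using two operations on their children.

First, we can compute $z(F)$ for a given flat $F$. Simulate the descents in $A$ and in $B$ at the unknown abscissa of $z(F)$. Each comparison with a known abscissa is decided by evaluating both envelopes there. This takes $O(D^2\log^2K)$ time.

Second, for a point $z$, we can compute the closure $F_z$ of the lines of $A\cup B$ strictly above $z$. The greedy algorithm does this in $O(D^3\log K)$ time.

To list all bridges, start with $z(\mathrm{cl}\,\emptyset)$. If it is undefined, there are none. For each discovered bridge $z$, lying on lines $a\in A$ and $b\in B$, compute $z(\mathrm{cl}(F_z+a))$ and $z(\mathrm{cl}(F_z+b))$ whenever they are defined.

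This finds every bridge $z(F)$. Among the discovered bridges with $F_z\subseteq F$, which include the initial one, choose $z$ minimizing $\phi$. If its lines $a$ and $b$ are both outside $F$, then $z=z(F)$.

Otherwise, say $a\in F$, and let $F'=\mathrm{cl}(F_z+a)\subseteq F$. Then $z'=z(F')$ is defined and has been discovered. The point $z$ is feasible for $F'$, but it lies on no line of $A\setminus F'$. Hence $\phi(z')<\phi(z)$. Since $F_{z'}\subseteq F'\subseteq F$, this contradicts the choice of $z$.

Recomputing a node thus takes $O(D^5\log^2K)$ time, and an update takes $O(D^5\log^3K)$ time. ∎

## D Proof of Theorem 4.3

**Upper bound.** A small perturbation of the features does not decrease the number of vertices, so assume that they are generic. Then for every $q\ne0$, at most $2(d-1)$ arms share their weight with another arm. It follows that each $q\ne0$ has $O(1)$ optimal bases.

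Put $p=d-1$. Each vertex of the polytope comes from a base $B$ that is optimal somewhere on a facet $\Sigma_0$ of the unit $\ell_1$-ball of $\mathbb R^d$. The queries in $\Sigma_0$ for which $B$ is optimal form a polytope. It is cut out by the inequalities $w_e\ge w_{e'}$, over all $e\in B$ and $e'\notin B$ such that $B-e+e'$ is a base. Choose a vertex $q$ of this polytope. It suffices to bound the number of possible points $q$.

The point $q$ is determined by $m\le p$ equalities $w_{e_i}=w_{e_i'}$, together with $p-m$ facets of $\Sigma_0$. There are $O(1)$ points with $m=0$, so let $m\ge1$. Put
$$\tau_i=w_{e_i},\qquad F_i=\mathrm{cl}\{k:w_k>\tau_i\}.$$
Each of $e_i$ and $e_i'$ belongs to an optimal base at $q$, so neither lies in $F_i$.

Take $\Sigma=\Sigma_0\times[-W,W]^m$ for a large $W$, and $Y=[K]\times[m]$. Define
$$g_{k,i}(q,\tau_1,\dots,\tau_m)=\langle f_k,q\rangle-\tau_i .$$
Let $\mathcal F$ be the family of flats of the direct sum of $m$ copies of $\mathcal M$. It has height at most $mD$.

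For $F=\bigcup_iF_i\times\{i\}$, the point $(q,\tau_1,\dots,\tau_m)$ lies in $P_F$. The constraints $(e_i,i)$ and $(e_i',i)$ are outside $F$ and are tight. Together with the chosen facets they determine the point, so it is a vertex of $P_F$.

The dimension of $\Sigma$ is $p+m\le2p$. By Theorem 4.6, there are at most $K^p(2D)^{O(1)}$ such vertices. Summing over $m$ and $\Sigma_0$ proves the upper bound.

**Lower bound.** Take a partition matroid with $p$ parts, each of size $n=\lfloor(K-D+p)/p\rfloor$. Give the $j$-th arm of part $i$ the feature whose $i$-th coordinate is $2j$, whose last coordinate is $-j^2$, and whose other coordinates are zero. Pad with $D-p$ coloops, and with loops as needed, all with zero features.

For every $(j_1,\dots,j_p)\in[n]^p$, the query $(j_1,\dots,j_p,1)$ has a unique optimal base, which takes arm $j_i$ from part $i$. This gives $n^p=\Omega(K^{d-1})$ vertices. ∎
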